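# Thinned Cross-Validation: Test-Set Guarantees for Every Learner and Every Number of Folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** $K$-fold cross-validation scores all $n$ examples, yet for an arbitrary learner its worst-case accuracy is only that of one fold. Langford's cross-validation problem (COLT 2005) asks for a better guarantee from independence alone. We obtain the full test-set guarantee through a small change: once a fold has been scored, a few of its well-predicted points are deleted from later training sets. With the same $K$ fits and $O(\sqrt n)$ deletions, the cross-validation error obeys the one-sided Chernoff bound of an independent test set of size $n$, with no loss in the constant. This holds for every learner and every $K$ from $2$ to $n$. A second deletion rule certifies conditional value-at-risk and other spectral risks. Finally, we prove that the optimal margin with $m$ deletions and confidence $1-e^{-L}$ has order $\sqrt{L/n}+\min\{L/m,\sqrt{KL/n},1\}$.

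## 1 Introduction

Before a learned model is deployed, one wants a guarantee on its risk. A test set provides one, but its examples cannot be used for training. Cross-validation avoids this loss by letting each example play both roles.

The price is that the fold errors are dependent. Blum, Kalai and Langford [1] showed that their average is at least as accurate as a single fold, and Nachum, Urbanke and Weinberger [2] constructed learners for which it is no more accurate in order. Sharper guarantees assume that the learner is stable [3–5], which is hard to verify from black-box access [6]. Langford [7] posed the problem of deriving a classifier with a small error bound from the $K$ fold classifiers, assuming only independent samples. The natural target is the bound that a test set of size $n$ would give.

We reach this target with *thinned cross-validation*. The folds are processed in order, and each loses a few points after it is scored. The deletions favor points with small loss. They cancel, in an exact sense, the luck that one fold could pass to later models.

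Our contributions are the following.

- **An exact test-set bound.** For every learner and every $K$, the thinned cross-validation error satisfies the Chernoff bound for $n$ independent losses (Theorem 3.1). Neither its validity nor its margin depends on stability, and no extra fits are needed.
- **Quantile-based risks.** A single run also gives an upper confidence bound for a spectral risk, although the relevant quantiles are unknown (Theorem 3.2). For Lipschitz weights, this run provably preserves the learner's i.i.d. guarantees (Theorem 3.3).
- **Optimality.** We determine the minimax margin jointly in the sample size, number of folds, deletion budget and confidence (Theorem 3.4). When $K$ is large, order $\sqrt n$ deletions are necessary.

## 2 Preliminaries

**Problem setup.** The examples $Z_1,\dots,Z_n$ are i.i.d. from $P$ and are split into $K\ge2$ fixed folds $B_1,\dots,B_K$ of size $b=n/K$. A *learner* is any measurable map from a sequence of examples and a fresh random seed to a predictor $f$. The loss $\ell(f,z)$ lies in $[0,1]$, and the risk is $R(f)=\mathbb E_{Z\sim P}\,\ell(f,Z)$. We write $L=\log(1/\delta)$, and $\mathrm{kl}$ denotes the Bernoulli relative entropy.

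**Definition 2.1 (Thinning scheme).** In round $j=1,\dots,K$, a thinning scheme

1. trains $f_j$ on all undeleted points outside $B_j$;
2. records $\ell_i=\ell(f_j,Z_i)$ for every $i\in B_j$;
3. permanently deletes some points of $B_j$.

Its cross-validation error is $\mathrm{CV}=\frac1n\sum_{i=1}^n\ell_i$.

Every point is scored, including those that are then deleted. With no deletions this is ordinary cross-validation. As in [1], the output $\bar f$ is a mixture of $f_1,\dots,f_K$. To certify a target risk $r$ with margin $w$, we need
$$\mathbb P\big(\mathrm{CV}\le r-w,\ R(\bar f)\ge r\big)\le\delta. \tag{1}$$
A test set of size $n$ allows $w=\sqrt{L/(2n)}$. The single-fold guarantee gives $w=\sqrt{KL/(2n)}$.

**Quantile-based risks.** Let $\psi:[0,1]\to[0,\gamma]$ integrate to one, and put $g(u)=\int_{1-u}^1\psi$. A loss $X\in[0,1]$ with distribution function $F$ has risk
$$\rho=\int_0^1\psi(v)F^{-1}(v)\,dv=\int_0^1 g\big(\mathbb P(X>x)\big)\,dx .$$
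The risk is *spectral* [8] if $\psi$ is nondecreasing, so that $g$ is concave. The expected loss has $g(u)=u$. The conditional value-at-risk (CVaR) of the worst $1/\gamma$ fraction has $g(u)=\min\{\gamma u,1\}$. We write $\rho(f)$ for the risk of $\ell(f,Z)$, and $\rho(A)$ for that of the empirical distribution of a list $A$.

## 3 Method

A Chernoff bound reweights the sample toward small losses. In ordinary cross-validation, reweighting one fold also changes the data on which the other models are trained. We choose the deletions so that, *under the reweighted law, the surviving points are again i.i.d.* The argument can then move on to the next fold. All proofs are in Appendix A.

### 3.1 Independent thinning

**Algorithm 1.** Fix $\lambda>0$. In round $j$, keep each $i\in B_j$ independently with probability
$$\frac1{1+\lambda(1-\ell_i)},$$
and delete it otherwise. Let $q_j$ be the number of deletions in round $j$, and let $Q=\sum_jq_j$. The output $\bar f$ predicts with $f_j$ with probability $q_j/Q$, or $1/K$ if $Q=0$.

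For classification, the rule simply deletes each correctly classified point with a fixed probability.

**Theorem 3.1.** *Let $0<a<r<1$ and $\theta=\log(1+\lambda)$. For every learner, every $P$ and every $K$, Algorithm 1 satisfies*
$$\mathbb P\big(\mathrm{CV}\le a,\ R(\bar f)\ge r\big)\le\left(\frac{1+\lambda(1-r)}{(1+\lambda)^{1-a}}\right)^{n}\le e^{-n\theta(r-a)+n\theta^2/8}. \tag{2}$$
*For $\lambda=\frac{r-a}{a(1-r)}$, the middle expression equals $e^{-n\,\mathrm{kl}(a,r)}$. The number of deletions is stochastically at most $\mathrm{Bin}(n,1-e^{-\theta})$.*

Taking $\theta=\sqrt{8L/n}$ gives (1) with the test-set margin $w=\sqrt{L/(2n)}$ and at most $\sqrt{8nL}$ expected deletions. If $K\ge\sqrt n$, then at fixed confidence every model is trained on all but $O_p(\sqrt n)$ examples.

### 3.2 Quota thinning for quantile-based risks

Theorem 3.1 concerns the expected loss and a target fixed in advance. Our second rule removes both restrictions. It uses the bins formed by the ordered held-out losses, a device that Shi et al. [9] apply to a fixed model.

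Let $A$ be a list of $s$ losses. For $N=0,\dots,s$, let $I_N$ be the interval of levels $x\in[0,1)$ exceeded by exactly $N$ members of $A$. Define
$$\varphi_k=s\Big[g\big(\tfrac ks\big)-g\big(\tfrac{k-1}s\big)\Big]\quad(1\le k\le s),\qquad \varphi_0=\varphi_{s+1}=0,$$
$$H_N(p)=\Big(1-\frac Ns\Big)\varphi_{N+1}\,p-\frac Ns\,\varphi_N\,(1-p).$$
The *score* of a further loss $y$ and the *envelope* of $A$ are
$$D(y;A)=\sum_{N=0}^s\int_{I_N}H_N\big(\mathbf 1\{y>x\}\big)\,dx,\qquad U(A)=\sum_{N=0}^s|I_N|\max_{0\le p\le1}\big\{g(p)-H_N(p)\big\}.$$
For the expected loss, $U(A)$ is the mean of $A$ and $D(y;A)=y-U(A)$.

**Algorithm 2.** Fix an integer $1\le q\le b/2$ and put $m=Kq$. In each round, delete $q$ points one at a time, without refitting. When the remaining losses in the fold are $y_1,\dots,y_{s+1}$, delete point $i$ with probability
$$\frac1{s+1}\Big(1-\frac{D(y_i;y_{-i})}\gamma\Big). \tag{3}$$
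Let $A_{jt}$ be the list of losses left in fold $j$ after $t$ deletions. Report
$$\widehat U=\frac1m\sum_{j=1}^K\sum_{t=1}^qU(A_{jt})+\frac{\gamma L}m .$$

To describe the width of this bound, let $\mathrm{CV}_\rho=\frac1K\sum_j\rho(A_{j0})$. Let $\bar\Delta$ be the average, over the $m$ lists $A_{jt}$ with $t\ge1$, of
$$\Delta(A)=\sum_{N=1}^{s-1}|I_N|\,\frac Ns\Big(1-\frac Ns\Big)(\varphi_N-\varphi_{N+1}).$$

**Theorem 3.2.** *The numbers (3) form a probability vector. For every learner and every $P$,*
$$\mathbb P\Big(\frac1K\sum_{j=1}^K\rho(f_j)\le\widehat U\Big)\ge1-\delta .$$
*If $\rho$ is spectral, then on every run*
$$\widehat U\le \mathrm{CV}_\rho+\frac{2m}n+\frac{\gamma L}m+\frac{2\gamma K}n+\bar\Delta. \tag{4}$$
*If $\psi$ is $\kappa$-Lipschitz, then $\bar\Delta\le\kappa K/(2n)$. For CVaR, $\Delta(A)\le(1+\gamma/s)\max\{|I_N|:|N-s/\gamma|<1\}$.*

When $q=\lceil\sqrt{\gamma nL}/K\rceil$ is at most $b/2$, this choice makes the margin in (4) at most $3\sqrt{\gamma L/n}+4\gamma K/n+\bar\Delta$. Thus every spectral risk with a Lipschitz weight is certified at the rate $n^{-1/2}$, uniformly over $K\le\sqrt n$ and over all learners.

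For CVaR, the extra term involves only the two bins nearest the empirical quantile. Some correction is unavoidable: for Bernoulli$(1/\gamma)$ losses with $\gamma>1$, the empirical CVaR of a fold is biased downward by order $b^{-1/2}$.

### 3.3 Further theoretical results

**Effect on the learner.** Thinned training sets are not i.i.d. The next result shows that they are close to i.i.d., however unstable the learner is. Let $S_j$ be the data surviving round $j$ of Algorithm 2, and let $S_j^\circ$ be an i.i.d. sample with the same fold sizes.

**Theorem 3.3.** *Suppose that $\psi$ is $\gamma q$-Lipschitz, as it is for the expected loss. For every $j$, every $y\ge1$ and every measurable $h$ with values in $[0,1]$,*
$$\mathbb E\,h(S_j^\circ)\le e^{-(y+2m/\sqrt b)^2}\quad\Longrightarrow\quad\mathbb E\,h(S_j)\le e^{-y^2}.$$

For $m\approx\sqrt{\gamma nL}$, the shift is about $2\sqrt{\gamma KL}$ and does not grow with $n$. For fixed $K$, $\gamma$ and $\delta$, every consistency statement and every $O_p$ rate that the learner enjoys on i.i.d. data therefore carries over to the thinned models.

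**Optimality.** Let $w^*(n,K,m,\delta)$ be the infimum of the margins $w$ for which some thinning scheme with at most $m$ deletions, and some mixing rule, satisfy (1) for all $r\in(0,1)$, all learners, all losses and all $P$.

**Theorem 3.4.** *There are absolute constants $c,C,L_0>0$ such that, for $L_0\le L\le\sqrt n$, every $K$ and every $m\ge0$,*
$$c\,\Psi\le w^*(n,K,m,\delta)\le C\,\Psi,\qquad \Psi=\sqrt{\frac Ln}+\min\Big\{\frac Lm,\ \sqrt{\frac{KL}n},\ 1\Big\}.$$
*The lower bound holds for deterministic, permutation-invariant learners, even if the scheme knows the learner and $P$ and sees all the data in advance.*

When $L\le b$, there are three regimes.

| Deletion budget | Order of the optimal margin |
|---|---|
| $m\le\sqrt{bL}$ | $\sqrt{L/b}$, as for one fold |
| $\sqrt{bL}\le m\le\sqrt{nL}$ | $L/m$ |
| $m\ge\sqrt{nL}$ | $\sqrt{L/n}$, as for a test set of size $n$ |

## 4 Discussion

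**Size of the gain.** Take $n=10^5$, $K=10$, $\delta=0.05$ and acceptance threshold $a=10\%$. The single-fold Chernoff bound certifies a classification error of about $10.75\%$. Theorem 3.1 certifies $10.24\%$. When the observed error is near $a$, the deleted fraction is about $(r-a)/r\approx2.3\%$.

**Relation to progressive validation.** Read backwards, the deleted points form a progressive validation sequence [1]: each is scored by a model whose training set contains only those deleted later. Progressive validation on $m$ points chosen in advance has margin of order $m^{-1/2}$. Choosing the points according to their losses improves this to $m^{-1}$, until the test-set rate is reached.

**Deterministic predictors and model selection.** If the loss is convex in the prediction, Jensen's inequality transfers the expected-loss bounds to the averaged predictor. In binary classification, the weighted majority vote has error at most $2R(\bar f)$. To choose among $M$ learners, thin a separate copy of the data for each and use level $\delta/M$. All $M$ certificates then hold simultaneously.

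## 5 Related Work

**Cross-validation.** The closest assumption-free guarantees are those of Blum, Kalai and Langford [1]. Bounds and limit theorems under stability appear in [3–5]. Recent work studies the worst-case variance of the unmodified procedure [2, 10, 11]. To our knowledge, no earlier method attains the size-$n$ Chernoff bound for arbitrary learners while training every model on nearly all the data.

**From leave-one-out to high probability.** Aden-Ali et al. [12] turn a worst-case leave-one-out bound into a high-probability bound by averaging models trained on prefixes. Their conversion loses a constant factor in the risk and uses prefixes as short as $n/4$. Bian and Barber [13] use modular sums to defeat training-conditional guarantees for the jackknife+. Our lower bound also uses a periodic learner, but must withstand adaptive deletions.

**Quantile risks and reweighting.** Distribution-free bounds for quantile-based risks of a fixed model are studied in [9, 14]. Our deletion step is a form of rejection sampling. Lemma A.1 is the weighted-invariance argument familiar from annealed importance sampling [15].

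## 6 Conclusion

Deleting a few well-predicted points gives $K$-fold cross-validation the one-sided guarantee of a test set of size $n$, for every learner and with no extra fits. The same principle handles spectral risks. The lower bound shows that the change to the procedure is necessary and that the number of deletions has the optimal order.

**Limitations.** The guarantees concern the fold models, not a model refitted on all the data. They are relative to the thinned cross-validation error, which can exceed the ordinary one for an unstable learner. Theorem 3.4 concerns margins added to $\mathrm{CV}$ for the expected loss, not every conceivable certificate. We report no experiments.

## Appendix A: Proofs

We write $\nu(h)=\int h\,d\nu$, allow nonnegative functions to be infinite, and use $\infty\cdot0=0$.

**Lemma A.1.** *Let $S_0,\dots,S_T$ be random states and $V_1,\dots,V_T$ nonnegative weights. Suppose that the conditional law of $(S_t,V_t)$ given the past depends only on $S_{t-1}$. Let $\nu_0,\dots,\nu_T$ be probability measures with $S_0\sim\nu_0$. Suppose that step $t$, when started from $\nu_{t-1}$, satisfies*
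$$\mathbb E[V_th(S_t)]\le\nu_t(h)\qquad\text{for all }h\ge0. \tag{5}$$
*Then $\mathbb E[V_1\cdots V_T\,h(S_T)]\le\nu_T(h)$ for all $h\ge0$.*

*Proof.* Put $\tilde h(s)=\mathbb E[V_Th(S_T)\mid S_{T-1}=s]$. By induction on $T$ and then (5),
$$\mathbb E[V_1\cdots V_Th(S_T)]=\mathbb E[V_1\cdots V_{T-1}\tilde h(S_{T-1})]\le\nu_{T-1}(\tilde h)\le\nu_T(h).\qquad\square$$

### A.1 Proof of Theorem 3.1

**Step 1: Reference laws and weights.** Let $S_j$ be the data vector after round $j$, with each deleted point replaced by a symbol $\partial$. Put
$$\pi=\frac{\lambda(1-r)}{1+\lambda(1-r)}.$$
Under $\nu_j$ the coordinates are independent. Those in $B_1,\dots,B_j$ equal $\partial$ with probability $\pi$ and otherwise have law $P$. The remaining coordinates have law $P$. Define
$$V_j=\Big(\frac{1-r}{1-R(f_j)}\Big)^{q_j}\prod_{i\in B_j}\frac{1+\lambda(1-\ell_i)}{1+\lambda(1-r)},$$
where the first factor is $1$ if $q_j=0$.

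**Step 2: One round restores independence.** Start round $j$ from $\nu_{j-1}$, and condition on the other folds and the learner's seed. Then $f_j$ is fixed and the points of $B_j$ are i.i.d. from $P$.

The weight $V_j$ is a product of one factor $v_i$ per point, where a deleted point carries the extra ratio $(1-r)/(1-R(f_j))$. For $h\ge0$,
$$\mathbb E[v_i\,h(Z_i);\ i\text{ kept}]=\frac{P(h)}{1+\lambda(1-r)}=(1-\pi)P(h),$$
$$\mathbb E[v_i;\ i\text{ deleted}]=\frac{1-r}{1-R(f_j)}\cdot\frac{\lambda\,\mathbb E[1-\ell_i]}{1+\lambda(1-r)}\le\pi.$$
The last expression equals $\pi$ if $R(f_j)<1$ and zero otherwise.

Neither bound depends on $f_j$. Taking the product over $B_j$ and integrating over the other folds proves (5). By Lemma A.1, $W=\prod_jV_j$ satisfies $\mathbb EW\le1$.

**Step 3: Markov's inequality.** Suppose that $R(\bar f)\ge r$. By the inequality of arithmetic and geometric means,
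$$\prod_j(1-R(f_j))^{q_j}\le(1-R(\bar f))^Q\le(1-r)^Q.$$
This also holds when $Q=0$. Moreover, $1+\lambda x\ge(1+\lambda)^x$ on $[0,1]$. If in addition $\mathrm{CV}\le a$, then
$$W\ge\frac{(1+\lambda)^{n(1-a)}}{(1+\lambda(1-r))^n}.$$
Markov's inequality gives the first bound in (2). The second follows from Hoeffding's lemma, in the form $1+\lambda(1-r)\le e^{\theta(1-r)+\theta^2/8}$.

For $\lambda=\frac{r-a}{a(1-r)}$, we have $1+\lambda(1-r)=r/a$ and $1+\lambda=\frac{r(1-a)}{a(1-r)}$. Substitution gives $e^{-n\,\mathrm{kl}(a,r)}$. Finally, given the past, each point is deleted with probability at most $\lambda/(1+\lambda)=1-e^{-\theta}$. $\square$

### A.2 Proof of Theorem 3.2

**Step 1: The deletion probabilities.** Since $0\le\varphi_k\le\gamma$, we have $D\le\gamma$, so (3) is nonnegative. Fix a level $x$ exceeded by $k$ of $y_1,\dots,y_{s+1}$. The integrand of $D(y_i;y_{-i})$ at $x$ equals

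- $(s+1-k)\varphi_k/s$ for each of the $k$ indices with $y_i>x$;
- $-k\varphi_k/s$ for each of the other $s+1-k$ indices.

These values sum to zero. Hence $\sum_iD(y_i;y_{-i})=0$, and (3) sums to one.

**Step 2: One deletion restores independence.** Fix a predictor $f$ and put $p(x)=P(\ell(f,Z)>x)$. Since $H_N$ is affine,
$$\bar D_f(A):=\mathbb E_Z\,D(\ell(f,Z);A)=\sum_N\int_{I_N}H_N(p(x))\,dx. \tag{6}$$
Apply (3) to $s+1$ i.i.d. points and list the survivors in their original order. For each deleted position, integrate out the deleted point, and then sum over positions. This shows that the survivors have density $1-\bar D_f(A)/\gamma$ with respect to $P^s$, where $A$ is their list of losses. After weighting by the reciprocal of this density, their law is at most $P^s$.

**Step 3: Combining deletions and folds.** Let $S_j$ be the $K$ surviving sequences after round $j$, and let $\nu_j$ be the i.i.d. law with the same lengths. Define
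$$V_j=\prod_{t=1}^q\Big(1-\frac{\bar D_{f_j}(A_{jt})}{\gamma}\Big)^{-1}.$$
Start round $j$ from $\nu_{j-1}$, and condition on the other folds and the seed. Step 2 and Lemma A.1, applied to the $q$ deletions, give (5) for this round. A second application, across rounds, gives $\mathbb E\prod_jV_j\le1$.

Since $(1-x)^{-1}\ge e^x$ for $x\le1$, Markov's inequality shows that, with probability at least $1-\delta$,
$$\sum_{j,t}\bar D_{f_j}(A_{jt})\le\gamma L.$$
By (6) and the definition of $U$, we have $\rho(f)\le U(A)+\bar D_f(A)$ for every $f$ and every $A$. Averaging over $(j,t)$ proves the confidence bound.

**Step 4: The width.** Write $u=N/s$ and $\sigma_N=(1-u)\varphi_{N+1}+u\varphi_N\in[0,\gamma]$. Then
$$H_N(p)=\sigma_N(p-u)-u(1-u)(\varphi_N-\varphi_{N+1}). \tag{7}$$
Suppose that $g$ is concave, and let $g_s$ be its linear interpolant on $\{0,1/s,\dots,1\}$. Then $g\le g_s+\gamma/s$, and $\sigma_N$ is a supergradient of the concave function $g_s$ at $u$. Therefore $g(p)-\sigma_N(p-u)\le g(u)+\gamma/s$, and
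$$U(A)\le\rho(A)+\Delta(A)+\gamma/s.$$

Each $A_{jt}$ is a sublist of $A_{j0}$ of length $s\ge b-q\ge b/2$. As $g$ is nondecreasing and concave with $g(0)=0$,
$$\rho(A_{jt})\le\frac bs\,\rho(A_{j0})\le\rho(A_{j0})+\frac{2q}b.$$
Since $q/b=m/n$, this proves (4).

If $\psi$ is $\kappa$-Lipschitz, then $|\varphi_N-\varphi_{N+1}|\le\kappa/s$ for $1\le N<s$. Hence $\Delta(A)\le\kappa/(4s)\le\kappa/(2b)$.

For CVaR, these differences are nonnegative, sum to at most $\gamma$, and vanish unless $|N-s/\gamma|<1$. For such $N$, we have $u(1-u)\le1/\gamma+1/s$. This gives the last claim. $\square$

### A.3 Proof of Theorem 3.3

We keep the notation of A.2 and put $\varepsilon=q/\sqrt b$. In Steps 1 and 2, round $j$ is started from $\nu_{j-1}$.

**Step 1: Negative moments of the weight.** Given $f_j$, the losses in $B_j$ are i.i.d. Let
$$\Gamma=\sup_{x\in\mathbb R}\Big(\frac1b\#\{i\in B_j:\ell_i>x\}-p(x)\Big)\ge0.$$
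The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that $\mathbb P(\Gamma>t)\le2e^{-2bt^2}$. It implies $\mathbb E\Gamma^2\le(1+\log2)/(2b)$, and so $\mathbb E\Gamma\le b^{-1/2}$. The bounded-differences inequality then gives, for $t\ge0$,
$$\log\mathbb Ee^{t\Gamma}\le\frac t{\sqrt b}+\frac{t^2}{8b}.$$

Deleting at most $q$ points raises an empirical survival probability by at most $q/b$. Also $\Delta(A_{jt})\le\gamma q/(2b)$ by the Lipschitz assumption. Thus (6) and (7) give
$$-\bar D_{f_j}(A_{jt})/\gamma\le\Gamma+\frac{3q}{2b}.$$
It follows that $V_j^{-1}\le\exp(q\Gamma+\frac32\varepsilon^2)$. For $\beta>0$,
$$\log\mathbb EV_j^{-\beta}\le\beta\Big(\varepsilon+\frac32\varepsilon^2+\frac{\beta\varepsilon^2}8\Big).$$

**Step 2: One round.** Suppose that $0\le h\le1$ and $\nu_j(h)\le e^{-x^2}$ with $x\ge1+2\varepsilon$. By Hölder's inequality and (5),
$$\mathbb Eh(S_j)\le\nu_j(h)^{\beta/(\beta+1)}\big(\mathbb EV_j^{-\beta}\big)^{1/(\beta+1)}.$$
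Choose $\beta+1=x/(2\varepsilon)$. Then
$$\varepsilon+\tfrac32\varepsilon^2+\tfrac18\beta\varepsilon^2\le\big(1+\tfrac34+\tfrac1{16}\big)x\varepsilon\le2x\varepsilon,$$
and so
$$\log\mathbb Eh(S_j)\le-\Big(1-\frac{2\varepsilon}x\Big)(x^2-2x\varepsilon)=-(x-2\varepsilon)^2.$$

**Step 3: Iteration.** Step 2 says that the function $\tilde h(s)=\mathbb E[h(S_j)\mid S_{j-1}=s]$, which takes values in $[0,1]$, satisfies $\nu_{j-1}(\tilde h)\le e^{-(x-2\varepsilon)^2}$. Apply this $j$ times, starting from $x=y+2j\varepsilon\le y+2m/\sqrt b$. The actual initial law is $\nu_0$, so the theorem follows. $\square$

### A.4 Proof of Theorem 3.4

**Step 1: Upper bound.** The margin $w=1$ is always valid. With no deletions and uniform mixing, Jensen's inequality across folds and Hoeffding's lemma give $\mathbb Ee^{t(R(\bar f)-\mathrm{CV})}\le e^{t^2/(8b)}$. This is the argument of [1], and it shows that $w^*\le\sqrt{KL/(2n)}$.

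If $m<12L$, then $w^*\le1\le12L/m$. Otherwise, run Algorithm 1 with $\theta=\min\{m/(2n),\sqrt{L/n}\}$, and stop deleting once the budget is spent. The binomial variable in Theorem 3.1 has mean at most $m/2$. Hence the cap changes the run with probability at most $e^{-m/6}\le e^{-2L}$. By (2), the uncapped run fails with probability at most $e^{-2L}$ at the margin
$$w=\frac\theta8+\frac{2L}{n\theta}\le3\sqrt{\frac Ln}+\frac{4L}m.$$
(The proof of (2) also covers $a=0$, and the event is empty for $a<0$.) Since $2e^{-2L}\le\delta$, the upper bound follows.

**Step 2: The test-set term.** Take a constant learner whose losses are fair bits. The reverse Chernoff bound of [17] gives
$$\mathbb P(\mathrm{CV}\le\tfrac12-t)\ge e^{-18nt^2}\qquad\text{whenever } t\le\tfrac14\text{ and }2nt^2\ge3.$$
For large $L_0$, it follows that
$$w^*\ge\sqrt{L/(20n)}. \tag{8}$$
This settles the case of bounded $K$. From now on, $K\ge K_0$ for a large absolute constant $K_0$.

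**Step 3: A periodic learner.** Put
$$J=\lfloor L/6\rfloor,\qquad d=100\max\big\{m/J,\ \sqrt{1+b/J}\big\}.$$
An example consists of a feature uniform on $\{1,\dots,J\}$ and an independent uniform label in $\{-1,1\}$. Predictions lie in $[-1,1]$, and the loss on $(x,y)$ is $(1-yf(x))/2$. Every predictor, and hence every mixture, has risk $1/2$.

Let $T$ be the function of period $4$ with $T(z)=-z$ on $[-1,1]$ and $T(z)=z-2$ on $[1,3]$. It is $1$-Lipschitz. For phases $\omega\in[0,4)^J$, the learner predicts
$$f(i)=T\Big(\omega_i+\frac{\text{sum of the training labels with feature }i}{d}\Big).$$

Let $n_{ij}$ and $Y_{ij}$ be the number and the label sum of the points of $B_j$ with feature $i$. Put $n_i=\sum_jn_{ij}$ and $Y_i=\sum_jY_{ij}$, and define
$$M_i=\max_j\Big|\sum_{k\ge j}Y_{ik}\Big|,\qquad \xi_i=\Big|\sum_jY_{ij}^2-n_i\Big|+2\sum_jY_{ij}^2\,\mathbf 1\{|Y_{ij}|>d/2\}.$$
Let $\mathcal E$ be the event that

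1. $n_i\le2n/J$ for all $i$;
2. $M_i\le2\sqrt{n_i}$ for all $i$;
3. $\sum_i\xi_i\le n/4$;
4. $\omega_i+Y_i/d$ is within $1/4$ of $4\mathbb Z$ for all $i$.

This event does not involve the deletions.

**Step 4: Some phases give $\mathbb P(\mathcal E)>\delta$.** Put $Q_i=\sum_jn_{ij}^2$. Given the features, the $Y_{ij}$ are independent sums of fair signs. They satisfy $\mathbb EY_{ij}^2=n_{ij}$, $\operatorname{Var}(Y_{ij}^2)\le2n_{ij}^2$ and $\mathbb EY_{ij}^4\le3n_{ij}^2$. Therefore
$$\mathbb E[\xi_i\mid\text{features}]\le e_i:=\sqrt{2Q_i}+24Q_i/d^2.$$
Since $\mathbb EQ_i\le(n/J)(1+b/J)$,
$$\mathbb E\sum_ie_i\le n\left(\sqrt{\frac{2(J+b)}n}+\frac{24(1+b/J)}{d^2}\right)\le\frac n{100}.$$
The last inequality holds for large $L_0$ and $K_0$, because $J/n\le1/(6L_0)$ and $b/n\le1/K_0$.

By Chebyshev's inequality, condition 1 fails with probability at most $J^2/n\le1/36$. Together with Markov's inequality, this shows that with probability at least $1/2$ the features satisfy condition 1 and $\sum_ie_i\le n/16$.

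Fix such features. The labels belonging to different features are independent. By Kolmogorov's maximal inequality, each event $\{M_i\le2\sqrt{n_i}\}$ has probability at least $3/4$. Thus condition 2 has probability at least $(3/4)^J$.

By independence, conditioning on condition 2 multiplies each $\mathbb E\xi_i$ by at most $4/3$. The conditional mean of $\sum_i\xi_i$ is then at most $n/12$, so condition 3 has conditional probability at least $2/3$.

If $\omega$ is uniform, condition 4 has probability $8^{-J}$ for every data set. Hence some fixed $\omega$ satisfies
$$\mathbb P(\mathcal E)\ge\frac13\Big(\frac3{32}\Big)^J>e^{-L}.$$

**Step 5: On $\mathcal E$, every choice of deletions underestimates the risk.** Let $m_i$ be the total number of deleted points with feature $i$. Let $Y_{ij}^-$ be the label sum of those deleted before round $j$, and put
$$z_{ij}=\omega_i+(Y_i-Y_{ij}^-)/d.$$
Then $f_j(i)=T(z_{ij}-Y_{ij}/d)$, and
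$$2n\big(\tfrac12-\mathrm{CV}\big)=\underbrace{\sum_{i,j}T(z_{ij})Y_{ij}}_{\Sigma_1}+\underbrace{\sum_{i,j}\big[T(z_{ij}-Y_{ij}/d)-T(z_{ij})\big]Y_{ij}}_{\Sigma_2}.$$

For fixed $i$, the sequence $T(z_{ij})$ is bounded by $1$ in absolute value and has total variation at most $m_i/d$. Summation by parts and conditions 1 and 2 give
$$|\Sigma_1|\le\sum_i\Big(1+\frac{m_i}d\Big)M_i\le\Big(J+\frac md\Big)\,2\sqrt{\frac{2n}J}\le3\sqrt{nJ}.$$

Every term of $\Sigma_2$ is at least $-Y_{ij}^2/d$. If $m_i\le d/4$ and $|Y_{ij}|\le d/2$, condition 4 places both arguments of $T$ on the same segment of slope $-1$. The term then equals $Y_{ij}^2/d$. Consequently, feature $i$ contributes at least $(n_i-\xi_i)/d$ when $m_i\le d/4$, and at least $-(n_i+\xi_i)/d$ otherwise.

At most $4m/d\le J/16$ features are of the second kind. By conditions 1 and 3,
$$\Sigma_2\ge\frac1d\Big(n-2\cdot\frac J{16}\cdot\frac{2n}J-\frac n4\Big)=\frac n{2d}.$$

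**Step 6: Conclusion.** Every mixture has risk $r=1/2$, so Steps 4 and 5 imply
$$w^*\ge\frac1{4d}-\frac32\sqrt{\frac Jn}.$$
By (8), $\frac32\sqrt{J/n}\le3w^*$. Hence, for an absolute constant $c'>0$,
$$w^*\ge\frac1{16d}\ge c'\min\Big\{\frac Lm,\sqrt{\frac Lb},1\Big\}.$$
Together with (8), this proves the lower bound. $\square$
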